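\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.6cm]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\R}{\mathbb R}
\newcommand{\cL}{\mathcal L}
\newcommand{\cC}{\mathcal C}
\newcommand{\cE}{\mathcal E}
\newcommand{\cF}{\mathcal F}
\newcommand{\bG}{\bar G}
\newcommand{\av}[1]{\langle #1\rangle}

\title{Critical Blocking Laws for Weighted and Power-of-$d$ Load Balancing with Phase-Type Job Sizes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Dimensioning a server farm with finite buffers calls for blocking estimates that do not rely on exponential job sizes. For Poisson arrivals to $n$ identical processor sharing servers with buffer depth $\theta$, Jonckheere and Prabhu obtained such an estimate at critical load for the optimal insensitive policy, using its product form. They asked whether similar results hold for sensitive policies.

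We extend their theorem to a class of policies that need not have a product form. We fix $\theta\ge2$ and assume that the hazard rate of the job sizes is bounded, has a bounded continuous derivative, and is bounded away from zero outside each neighbourhood of the origin. Every phase-type law qualifies. In the critical window we obtain the exact asymptotics of the blocking probability and the joint limit of all occupation numbers. These limits depend on the job sizes only through their mean. The class contains random routing to non-full servers with any fixed positive occupancy-dependent weights. It also contains join-the-shortest-of-$d$ for $(n\log^2n)^{1/(\theta+1)}\ll d\ll n^{1/(\theta-1)}$. At load exactly one we show that, uniformly in $d\ge2$, the blocking probability of join-the-shortest-of-$d$ has order
$d^{-\theta}\log d+(nd^{\theta-1})^{-1/2}+n^{-1}$.
For these job sizes, the insensitive benchmark $n^{-\theta/(\theta+1)}$ can therefore be lowered to $n^{-1}$, which is the best possible order for a dispatcher that observes queue lengths.
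\end{abstract}

\section{Introduction}

A server farm can limit the slowdown of its jobs by capping the number of jobs that share a processor. Some arrivals are then lost, and the operator needs to know how many. The question matters most when the offered load is close to the total capacity, because the losses are then governed by random fluctuations and by the way the dispatcher reacts to them. If each server holds one job, the answer is given by Erlang's formula for every job-size distribution. Its square-root asymptotics \cite{Jag} describe the loss version of the Quality and Efficiency Driven (QED) regime \cite{HW}. For deeper buffers, two lines of work give partial answers.

The first keeps the reversibility behind Erlang's formula. Bonald, Jonckheere and Prouti\`ere \cite{BJP} identified the optimal insensitive policy, and Jonckheere and Prabhu \cite{JP} studied it with $n$ servers of buffer depth $\theta$. Their QED theorem gives the exact asymptotics of the blocking probability, of order $n^{-\theta/(\theta+1)}$, when the arrival rate is $n+an^{1/(\theta+1)}$. The proof rests on the explicit stationary measure. They left open whether sensitive policies such as join-the-shortest-of-$d$ (JSQ($d$)) obey similar laws, whether the scalings agree, and how large the optimality gap is. Simulations in \cite{BJC} later indicated a common critical regime for a class of efficient policies.

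The second line treats sensitive policies through many-server limits, beginning with \cite{Mit,VDK}. For fixed $d$ and fixed load, non-exponential job sizes are considered in \cite{BLP}, and mean-field loss systems in \cite{CJPB,VMM}. For growing $d$ and exponential job sizes, the concentration of the queue lengths is established in \cite{BFL,VCM}, and fluctuations of order $\sqrt n$ are studied in \cite{BBD}. Liu, Gong and Ying \cite{LGY} allow Coxian job sizes and prove that waiting and blocking vanish when the spare capacity is $n^{1-\alpha}$ with $0<\alpha<1/2$. Closer to full load, one-dimensional limits are known for join-the-shortest-queue (JSQ) \cite{GW,ZBM} and for a class of policies that give priority to idle servers \cite{You}, with exponential job sizes and infinite buffers. None of these results determines the blocking probability of a sensitive policy in the critical window of the model of \cite{JP}.

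\subsection*{Contributions}

We work in the model of \cite{JP}, with identical servers and a fixed $\theta\ge2$. The job sizes satisfy the hazard rate condition (G) of Section~\ref{sec:model}. It covers all phase-type laws and excludes heavy tails.

Theorem~\ref{thm:qed} extends the QED theorem to a class of policies defined by four conditions on the routing rates. It gives the exact asymptotics of the blocking probability $B$ and the joint limit of all occupation numbers. The limits are the same for all job-size laws of mean one satisfying (G).

If a server with $j\ge1$ free slots is chosen with a fixed weight $w_j>0$, the scaling of \cite{JP} persists, and the weights enter through one explicit constant. The choice $w_j=j$ returns the theorem of \cite{JP}. It also proves the prediction made there that the number of servers with $k<\theta$ jobs has order $n^{(k+1)/(\theta+1)}$.

For JSQ($d$), both the scaling and the limit law change. If $(n\log^2n)^{1/(\theta+1)}\ll d\ll n^{1/(\theta-1)}$ and the arrival rate is $n+a(n/d^{\theta-1})^{1/2}$, then
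\[
B\sim\Big(\sqrt{nd^{\theta-1}}\int_0^\infty e^{-au-u^2/2}\,du\Big)^{-1}.
\]
At load one, Theorem~\ref{thm:phases} gives the order of $B$ for every $d\ge2$ and exhibits three phases. It also shows that the best order attainable from queue lengths is $1/n$, so that the optimality gap of the insensitive policy is a factor of order $n^{1/(\theta+1)}$. Under (G), this answers the questions of \cite{JP} recalled above.

Several ingredients of the proof are borrowed. Averaging the number of idle servers in the drift of one slow variable is the mechanism of \cite{GW,You,ZBM}. We use stationary generator identities as in \cite{BD,ES}, and level-by-level Lyapunov bounds in the spirit of \cite{LGY,VCM}. Our starting representation adapts the infinite-server and age-process descriptions of many-server queues \cite{KR,Reed}. The geometric occupancy profile of JSQ($d$) and the scale $d^{-\theta}\log d$ appear, for exponential jobs, in \cite{VCM}. What replaces the product form is the following observation. The number of free slots and the workload deficit are two positive integrals of the same past quantities. This makes them comparable under every policy, and a renewal equation makes them asymptotically equal in the critical window.

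\section{Review of the critical regime of the insensitive policy}

\emph{Notation.} The letters $c,C$ denote positive constants that do not depend on $n$ and may change from line to line. We write $x\asymp y$ for $cy\le x\le Cy$, and $\E[X;A]$ for $\E[X\mathbf 1_A]$. An event holds \emph{with overwhelming probability} (w.o.p.) if its complement has probability $O(n^{-k})$ for every $k$. We discard such complements without comment when integrating variables bounded by a power of $n$.

\medskip
There are $n$ processor sharing servers of speed one, each with $\theta\ge2$ slots. Jobs arrive as a Poisson process of rate $\lambda$ and have i.i.d.\ sizes of mean one. Let $Q_j$ be the number of servers with exactly $j$ free slots, for $0\le j\le\theta$, and set $Q_{\theta+1}=0$. For $j\ge1$ define
\[
R_j=\sum_{i\ge j}Q_i,\qquad Y_j=\sum_{i\ge j}(i-j+1)Q_i,
\]
so that $R_j\le Y_j\le\theta R_j$. The number of free slots is $Z=Y_1$, and the number of idle servers is $I=Y_\theta=Q_\theta$.

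The optimal insensitive policy puts an arriving job in a uniformly chosen free slot, and blocks it if there is none. The stationary law of $Q$ is then the same for all job-size laws of mean one \cite{BJP}. Theorem~7 of \cite{JP} states that, if $\lambda=n+an^{1/(\theta+1)}$, the blocking probability satisfies\footnote{Theorem numbers refer to the arXiv version of \cite{JP}. The linear term is printed there as $+au$. With this parametrization of $\lambda$ the sign is negative, as blocking increases with $a$.}
\begin{equation}\label{eq:JP}
n^{\theta/(\theta+1)}B\longrightarrow\Big(\int_0^\infty\exp\Big(-au-\frac{u^{\theta+1}}{(\theta+1)!}\Big)du\Big)^{-1}.
\end{equation}
Theorem~9 of the same paper gives the limit law of $Q_1/n^{\theta/(\theta+1)}$ when $a=0$. We shall recover both results as special cases.

\section{Model and preliminary results}\label{sec:model}

Throughout, $|\lambda-n|\le\sqrt n$ and $n$ is large.

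\subsection{Job sizes and policies}

The job sizes have density $g$, tail $\bG>0$ and hazard rate $h=g/\bG$. Our standing assumption is the following.
\begin{itemize}
\item[(G)] The function $h$ is continuously differentiable on $[0,\infty)$, both $h$ and $h'$ are bounded, and $\inf_{u\ge u_0}h(u)>0$ for every $u_0>0$.
\end{itemize}
A phase-type law on $(0,\infty)$ with subgenerator $\mathbf T$ and exit vector $\mathbf t$ satisfies (G). Indeed, $g$ and $|g'|$ are at most $C\bG$. Moreover $g(u)\ge\bG(u-u_0)\min_i(e^{u_0\mathbf T}\mathbf t)_i$ for $u\ge u_0$, and this minimum is positive.

Put $H=\sup h$ and $m(u)=\int_u^\infty\bG(y)\,dy/\bG(u)$. Under (G),
\begin{equation}\label{eq:tail}
e^{-Hr}\le\frac{\bG(u+r)}{\bG(u)}\le Ce^{-cr},\qquad \frac1H\le m\le C,\qquad m(0)=1,\qquad m'=hm-1 .
\end{equation}
Let $G_e$ be the law with density $\bG$. Its mean is $m_e=\int_0^\infty m\bG$. Integrating $(\bG m^2)'=gm^2-2m\bG$ gives
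\begin{equation}\label{eq:var}
1+\int_0^\infty gm^2=2m_e .
\end{equation}

A \emph{policy} routes at random as a function of $Q$ and treats servers of equal occupancy alike. Each server with $j\ge1$ free slots thus receives jobs at some rate $\alpha_j=\alpha_j(Q)$, and jobs are blocked at rate $\beta=\lambda-\sum_{j\ge1}\alpha_jQ_j\ge0$. Statements about $\alpha_j$ concern only states with $Q_j>0$.

The \emph{age} $u$ of a job is the service it has received. Its speed $v\ge1/\theta$ is the reciprocal of the number of jobs at its server, and it leaves at rate $vh(u)$. The ages at all the servers form a Markov process. A job stays for at most $\theta$ times its size, so the system is empty whenever the corresponding $M/G/\infty$ queue is empty. The process therefore has a unique stationary law. We always work with its stationary version, indexed by $t\in\R$, with natural filtration $(\cF_t)$. The blocking probability is $B=\E\beta/\lambda$.

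\begin{definition}\label{def:reg}
Let $s=s_n$ satisfy $n^{1/(\theta+1)}\le s=o(n^{1/(\theta-1)})$, and put $\ell=(ns^{\theta-1})^{1/2}$. Let $\varphi_2,\dots,\varphi_\theta$ be smooth nondecreasing functions on $[0,\infty)$, positive on $(0,\infty)$. A sequence of policies is \emph{regular}, with rate $s$ and profile $(\varphi_j)$, if the following conditions hold for all $0<\delta<M$ and $2\le j\le\theta$. They are required uniformly over the states indicated, with constants that may depend on $\delta$ and $M$.
\begin{itemize}
\item[(R1)] If $Z\ge\delta\ell$, then $\beta=o(n/\ell)$.
\item[(R2)] If $Z\le M\ell$, then $\sum_{i\ge j}\alpha_iQ_i\ge c\min(n,sY_j)$.
\item[(R3)] If $Z\ge\delta\ell$, then $\alpha_1\le Cn/Z$ and $\alpha_j\le Cs$.
\item[(R4)] If $\delta\ell\le Z\le M\ell$ and $Y_2\le M\ell/s$, then $\alpha_j\sim s/\varphi_j(Z/\ell)$.
\end{itemize}
\end{definition}

Thus $s$ is the order of the rate at which a server with at least two free slots receives jobs. Note that $n^{\theta/(\theta+1)}\le\ell=o(n)$.

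We have two families in mind. The \emph{weighted policy} with fixed weights $w_1,\dots,w_\theta>0$ has $\alpha_j=\lambda w_j/\sum_{i\ge1}w_iQ_i$ and blocks only when $Z=0$. The policy JSQ($d$) samples $d$ servers with replacement and selects a least occupied one, breaking ties uniformly. It blocks the job if that server is full. We write $d=\infty$ for JSQ.

\begin{proposition}\label{prop:ex}
A weighted policy is regular, with $s=n^{1/(\theta+1)}$ and $\varphi_j(u)=w_1u/w_j$. The policy JSQ($d$) is regular, with $s=d$ and $\varphi_j=1$, provided that
\begin{equation}\label{eq:range}
\frac{d^{\theta+1}}{n\log^2n}\to\infty\qquad\text{and}\qquad\frac{d^{\theta-1}}{n}\to0 .
\end{equation}
\end{proposition}

\begin{proof}
For a weighted policy, (R1) is immediate. Since $\alpha_j\asymp n/Z=s\ell/Z$, we have (R2) and (R3). Condition (R4) follows from $\sum_{i\ge1}w_iQ_i=w_1Z+O(Y_2)$.

For JSQ($d$), in every state and for every $d\ge2$,
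\begin{equation}\label{eq:jsq1}
\beta=\lambda(1-R_1/n)^d,\qquad \sum_{i\ge j}\alpha_iQ_i=\lambda\big(1-(1-R_j/n)^d\big)\ge c\min(n,dY_j),
\end{equation}
where $c$ depends only on $\theta$. For finite $d$, the mean value theorem gives $\alpha_j=(\lambda/n)\,d\,y_j^{d-1}$ with $1-R_j/n\le y_j\le1-R_{j+1}/n$. Hence $\alpha_j$ is nondecreasing in $j$, and
\begin{equation}\label{eq:jsq2}
\alpha_1\le\lambda/R_1\le\theta\lambda/Z,\qquad\alpha_j\le\lambda d/n .
\end{equation}
This proves (R2) and (R3). Under \eqref{eq:range} we have $d\ell/(n\log n)\to\infty$, which gives (R1). In the states of (R4) we have $dR_2/n\le M\ell/n\to0$, so $\alpha_j\sim d$ for $j\ge2$.
\end{proof}

\subsection{The workload}

Let $\cL$ be the generator. For a function $X$ of the state, let $\Gamma X$ be the sum over all transitions of the rate times the squared jump of $X$. If $X$ is bounded and has bounded continuous derivatives in the ages, then $\E\cL X=0$.

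Define the expected remaining work and its deficit by
\[
W=\sum_{\text{jobs}}m(u),\qquad\Delta=\theta n-W/m_e .
\]
The speeds add up to $n-I$, so \eqref{eq:tail} gives
\begin{equation}\label{eq:LW}
\cL W=\lambda-n+I-\beta,\qquad\Gamma W=\lambda-\beta+\sum_{\text{jobs}}vh(u)m(u)^2\le Cn .
\end{equation}
In particular,
\begin{equation}\label{eq:flow}
\lambda B=\lambda-n+\E I .
\end{equation}
Given any scale $\ell$, we write $V=\Delta/\ell$ and $z=Z/\ell$. For $f(x)=((x-M)^+)^2$ we have $\cL f(V)\le f'(V)\cL V+\Gamma V$. Taking expectations yields, for every policy and every $M$,
\begin{equation}\label{eq:drift}
\E[(V-M)^+I]\le\E\big[(V-M)^+(\beta+|\lambda-n|)\big]+Cn/\ell .
\end{equation}

To compare $\Delta$ with $Z$, we record the service given in excess of the minimal speed:
\[
\eta_t(\psi)=\sum_{\text{jobs present at }t}(v-1/\theta)\,\psi(u).
\]
This is a positive measure of mass at most $Z(t)/\theta$. For $k\in\{g,\bG\}$, put $K(y)=\int_y^\infty k$ and
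\[
A_k(t)=\int_0^\infty\Big\{\beta(t-r)K(r/\theta)+\eta_{t-r}\Big(\frac{k(\cdot+r/\theta)}{\bG(\cdot)}\Big)\Big\}dr\ \ge0 .
\]
Set $\omega=\sqrt n\log n$ and $T=\theta+1$. The next two lemmas hold for every policy, with constants depending only on $\theta$ and the job-size law. They are proved in Appendix~\ref{app:rep}.

\begin{lemma}\label{lem:rep}
For each $t$,
\[
Z(t)=\theta(n-\lambda)+A_g(t)+N_g(t),\qquad m_e\Delta(t)=\theta m_e(n-\lambda)+A_{\bG}(t)+N_{\bG}(t),
\]
where $\E N_k(t)^2\le Cn$ and, w.o.p., $|N_k(t)|\le\omega$.
\end{lemma}

\begin{lemma}\label{lem:comp}
W.o.p., for all $0\le t\le t'\le T$,
\[
Z(t)\le C(\Delta(t)^++\omega),\qquad-C\omega\le\Delta(t)\le C(Z(t)+\omega),\qquad Z(t)\le C(Z(t')+\omega).
\]
\end{lemma}

\section{A one-dimensional limit}

We say that the system is in the \emph{critical regime} if the policies are regular and
\begin{equation}\label{eq:window}
(\lambda-n)\,\ell/n\longrightarrow a\in\R .
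\end{equation}
We use the notation
\[
q_j=\ell s^{1-j},\qquad\Phi_1(u)=u,\qquad\Phi_j(u)=u\,\varphi_2(u)\cdots\varphi_j(u).
\]
In the critical regime, $q_\theta=n/\ell\to\infty$. This section shows that $Q_j$ is then close to $q_j\Phi_j(V)$.

\subsection{Orders of magnitude}

In the next two lemmas, $s\ge1$ and $\ell\ge n^{3/5}$ are arbitrary sequences, which need not be related as in Definition~\ref{def:reg}. The proofs are in Appendix~\ref{app:bounds}.

\begin{lemma}\label{lem:up}
Assume (R2) and $q_{\theta-1}\ge\log^2n$. For each $M$ there are $\varepsilon,C>0$, depending only on $M$, $\theta$, the job-size law and the constants in (R2), with the following property. If $\ell\le\varepsilon n$, then for $2\le j\le\theta$ and every $k$, uniformly in $x\ge0$,
\[
\PP(Z\le M\ell,\ Y_j>Cq_j+x)\le Ce^{-x}+O(n^{-k}).
\]
In particular, $\E[Y_j^p;Z\le M\ell]=O((1+q_j)^p)$ for every $p\ge1$.
\end{lemma}

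\begin{lemma}\label{lem:low}
Assume (R3). There are $M_0,c>0$ such that, w.o.p., the inequality $Z(0)\ge M_0\ell$ implies
\[
\E\Big[\int_0^TI(t)\,dt\ \Big|\ \cF_0\Big]\ge c\,s^{1-\theta}Z(0)-\frac1n .
\]
\end{lemma}

Both lemmas apply in the critical regime, where $q_{\theta-1}\ge s$ and $\ell=o(n)$.

\begin{proposition}\label{prop:mom}
In the critical regime, $\E z^2=O(1)$, the variables $V$ are tight, the variables $I/q_\theta$ are uniformly integrable, and $\E\beta=O(q_\theta)$.
\end{proposition}

\begin{proof}
By Lemma~\ref{lem:comp}, w.o.p.\ $V\ge1$ implies $z\ge cV$, and hence $\beta\le q_\theta$ by (R1). So \eqref{eq:drift} gives
\begin{equation}\label{eq:VI}
\E[(V-1)^+I]\le Cq_\theta(1+\E z).
\end{equation}
Enlarge $M_0$ if necessary. By Lemma~\ref{lem:comp}, w.o.p.\ $z(0)\ge M_0$ implies $V(t)-1\ge cz(0)$ for all $t\in[0,T]$. Stationarity and Lemma~\ref{lem:low} now give
\[
T\,\E[(V-1)^+I]\ge c\,\E\Big[z(0)\int_0^TI(t)\,dt;\ z(0)\ge M_0\Big]-o(1)\ge c\,q_\theta\,\E[z^2;z\ge M_0]-o(1).
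\]
Together with \eqref{eq:VI}, this shows that $\E z^2\le C(1+\E z)$. Hence $\E z^2$ is bounded, and $V$ is tight by Lemma~\ref{lem:comp}.

For $M>1$, \eqref{eq:VI} now gives $\E[I/q_\theta;V>M]\le C/(M-1)$. On $\{V\le M\}$, the variables $I/q_\theta$ are bounded in $L^2$ by Lemmas~\ref{lem:comp} and~\ref{lem:up}. This proves uniform integrability. The bound on $\E\beta$ follows from \eqref{eq:flow}.
\end{proof}

\subsection{State space collapse}

Let $\cC_k$ be the set of bounded symmetric functions on $\R_+^k$ with bounded continuous first derivatives, with $\cC_0=\R$. For $F\in\cC_k$ define
\[
\av F=\int F\,dG_e^{\otimes k},\qquad DF(u_1,\dots,u_{k+1})=\frac1{k+1}\sum_{i=1}^{k+1}h(u_i)F\big((u_l)_{l\ne i}\big).
\]
Then $DF\in\cC_{k+1}$. Also $\av{DF}=\av F$, because $\int h\,dG_e=1$.

For $F\in\cC_{\theta-j}$, let $X_j(F)$ be the sum of $F$ over the age vectors of the servers with $j$ free slots. Thus $X_j(1)=Q_j$. For $1\le j\le\theta$,
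\begin{equation}\label{eq:LX}
\cL X_j(F)=X_{j-1}(DF)-\alpha_jX_j(F)+O(Q_j+\alpha_{j+1}Q_{j+1}).
\end{equation}
The first term comes from departures at servers with $j-1$ free slots, and the second from arrivals at servers with $j$ free slots. The remainder collects ageing and departures at the latter servers, and arrivals at servers with $j+1$ free slots.

\begin{proposition}\label{prop:ssc}
In the critical regime, the following hold.
\begin{itemize}
\item[(i)] $X_0(F)/n\to\av F$ in $L^1$ for every $F\in\cC_\theta$.
\item[(ii)] $z-V\to0$ in $L^1$.
\item[(iii)] For $1\le j\le\theta$, $F\in\cC_{\theta-j}$ and every compact interval $J\subset(0,\infty)$,
\[
\big(X_j(F)/q_j-\av F\Phi_j(V)\big)\mathbf 1_{\{V\in J\}}\longrightarrow0\quad\text{in probability.}
\]
\end{itemize}
\end{proposition}

\begin{proof}
\emph{Step 1: full servers.}
Label the slots, and give an empty slot age zero. Arrivals then leave all ages unchanged. After time $0$, drive the slots by independent unit-rate Poisson processes on $(0,\infty)\times[0,H]$, where a point $(t,y)$ removes the job in its slot if $y\le vh(u)$. Attach to each slot an auxiliary age $\tilde u$, equal to $u$ at time $0$. It grows at speed $1/\theta$ and is reset to zero by the points with $y\le h(\tilde u)/\theta$.

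Given $\cF_0$, the auxiliary ages are independent renewal age processes with invariant law $G_e$. Two such processes driven by the same points coalesce in any interval of length $2\theta$ with probability at least $c$. Indeed, it suffices that the first half contain no point, and that the second half contain exactly one, with mark at most $\inf_{u\ge1}h(u)/\theta$. Hence the conditional law of $\tilde u(t)$ is within $Ce^{-ct}$ of $G_e$ in total variation.

For server $i$, let $\rho_i=\min(1,\sum|u-\tilde u|)$, where the sum runs over its slots. While the server is full, $\rho_i$ can increase only at a point that resets exactly one of $u$ and $\tilde u$. Such points occur at rate at most $C\rho_i$, because $h$ is bounded and Lipschitz. While the server is not full, the drift of $\rho_i$ is at most $C$. Gronwall's lemma gives $\E\sum_i\rho_i(t)\le Ce^{Ct}\E Z$. Comparing $X_0(F)$ at time $t$ with the sum of $F$ over all $n$ auxiliary age vectors, we obtain
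\[
\E|X_0(F)/n-\av F|\le Ce^{Ct}\ell/n+Cn^{-1/2}+Ce^{-ct}.
\]
Letting $n\to\infty$ and then $t\to\infty$ proves (i).

\emph{Step 2: servers with one free slot.}
Let $F\in\cC_{\theta-1}$ have $\av F=0$. Put $X=X_1(F)$ and $b=\cL X+\alpha_1X$. The identity $\E\cL R_2=0$ gives $\E[\alpha_2Q_2]\le H\E Q_1=O(\ell)$. By \eqref{eq:LX} and (i), we have $\E|b|=o(n)$. Since $|b|\le Cn$, also $\|b\|_2=o(n)$. Now $\E\cL(X^2)=0$ and $|X|\le CZ$, so
\begin{equation}\label{eq:aX}
\E[\alpha_1X^2]\le C\|Z\|_2\|b\|_2+Cn=o(n\ell).
\end{equation}
By Lemma~\ref{lem:up}, the event $\{z\le M,\ Y_2>Cq_2\}$ has vanishing probability for a suitable $C=C(M)$. On $\{\delta\le z\le M,\ Y_2\le Cq_2\}$, conditions (R1) and (R3) give
\[
\alpha_1Z\ge\alpha_1Q_1=\lambda-\beta-O(sY_2)\ge n/2 .
\]
By \eqref{eq:aX}, $X/\ell\to0$ in probability on this event. On $\{z<\delta\}$ we have $|X|/\ell\le C\delta$. Since $\E z^2$ is bounded, it follows that $\E|X|=o(\ell)$.

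Lemma~\ref{lem:up} and the bound on $\E z^2$ also give $\E Y_2=o(\ell)$. As $0\le Z-Q_1\le2Y_2$, we conclude that
\begin{equation}\label{eq:X1}
\E|X_1(F)-\av FZ|=o(\ell)\qquad\text{for every }F\in\cC_{\theta-1}.
\end{equation}

\emph{Step 3: a renewal equation.}
A job at a server with one free slot has $v-1/\theta=1/(\theta(\theta-1))$. For $\psi\in\cC_1$ we therefore have $\eta(\psi)=X_1(F)/\theta+O(Y_2)$, where $F$ is the average of $\psi$ over the $\theta-1$ coordinates. By \eqref{eq:X1},
\[
\E|\eta(\psi)-\av\psi Z/\theta|=o(\ell).
\]
Apply this to $\psi=k(\cdot+r/\theta)/\bG$, which satisfies $\av\psi=K(r/\theta)$ and $\|\psi\|_\infty\le Ce^{-cr}$. Use dominated convergence in $r$, together with $\E\beta+\sqrt n=o(\ell)$. Lemma~\ref{lem:rep} becomes
\[
z=\mu*z+e_1,\qquad V=\nu*z+e_2 .
\]
Here the convolutions are in time, $e_1$ and $e_2$ are stationary processes with $\E|e_i(t)|\to0$, and
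\[
\mu(r)=\frac{\bG(r/\theta)}\theta,\qquad\nu(r)=\frac1{\theta m_e}\int_{r/\theta}^\infty\bG
\]
are probability densities on $\R_+$. For each fixed integer $p$, iteration gives $z=\mu^{*p}*z+o(1)$ and $V=\nu*\mu^{*p}*z+o(1)$ in $L^1$. Consequently
\begin{equation}\label{eq:zV}
\limsup_n\E|z-V|\le C\|\mu^{*p}-\nu*\mu^{*p}\|_{L^1(\R)}.
\end{equation}
The density $\mu$ is bounded and has finite variance. By the local limit theorem \cite[Chapter VII]{Pet}, the standardized version of $\mu^{*p}$ converges uniformly to the normal density, and hence in $L^1$ by Scheff\'e's lemma. So $\|\mu^{*p}-\mu^{*p}(\cdot-r)\|_{L^1(\R)}\to0$ for each $r$. Integrating against $\nu$ shows that the right side of \eqref{eq:zV} vanishes as $p\to\infty$. This proves (ii) and, with \eqref{eq:X1}, the case $j=1$ of (iii).

\emph{Step 4: the remaining levels.}
Let $j\ge2$ and assume (iii) for $j-1$. Put $\xi=X_j(F)/q_j$. Take a smooth $\chi\ge0$ supported in the interior of a compact interval $J'\subset(0,\infty)$, with $\chi=1$ on $J$. Define
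\[
f(x,y)=\chi(y)\big(x-\av F\Phi_j(y)\big)^2 .
\]
The jumps of $V$ are $O(1/\ell)$, so $\cL f(\xi,V)$ vanishes outside $\{V\in J'\}$. The estimates below are restricted to that event. On it, w.o.p., $z$ lies in a fixed compact subset of $(0,\infty)$. By Lemma~\ref{lem:up}, each $Q_i/q_i$ with $1\le i\le\theta$ is bounded there in every $L^p$.

Taylor's formula gives
\[
\cL f(\xi,V)=\partial_xf\,\cL\xi+O\big((1+\xi^2)(|\cL V|+\Gamma V+\Gamma\xi)\big).
\]
By \eqref{eq:LW} and (R1), $|\cL V|+\Gamma V\le C$. By (R3),
\[
\Gamma\xi\le C(Q_{j-1}+sQ_j+sQ_{j+1})/q_j^2,
\]
which is $O(s/q_j)=o(s)$ in every $L^p$. The remainder in Taylor's formula therefore has expectation $o(s)$.

Since $sq_j=q_{j-1}$, equation \eqref{eq:LX} reads
\[
\frac{\cL\xi}s=\frac{X_{j-1}(DF)}{q_{j-1}}-\frac{\alpha_j}s\,\xi+O\Big(\frac{Q_j+sQ_{j+1}}{q_{j-1}}\Big).
\]
We treat the first term with the induction hypothesis, the second with (R4), Lemma~\ref{lem:up} and (ii), and the third with the $L^p$ bounds. This gives
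\[
\frac{\cL\xi}s=\av F\Phi_{j-1}(V)-\frac{\xi}{\varphi_j(V)}+o(1)=-\frac{\xi-\av F\Phi_j(V)}{\varphi_j(V)}+o(1)
\]
in probability. All terms are bounded in every $L^p$, so the error also vanishes in $L^2$. The identity $\E\cL f(\xi,V)=0$ now yields
\[
\E\big[\chi(V)\big(\xi-\av F\Phi_j(V)\big)^2/\varphi_j(V)\big]\longrightarrow0,
\]
which proves (iii) for $j$.
\end{proof}

\section{Asymptotics for the blocking probability}

\subsection{The QED regime}

We can now state the main result. The job-size law appears in neither of its limits.

\begin{theorem}\label{thm:qed}
Fix $\theta\ge2$ and a job-size law of mean one satisfying (G). Consider a regular sequence of policies with rate $s$ and profile $(\varphi_j)$. Put $\ell=(ns^{\theta-1})^{1/2}$, and suppose that $(\lambda-n)\ell/n\to a\in\R$. Let
\[
\Psi(u)=au+\int_0^u\Phi_\theta(y)\,dy,
\]
and let $U$ have density proportional to $e^{-\Psi}$ on $(0,\infty)$. Then
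\[
\ell B\longrightarrow\Big(\int_0^\infty e^{-\Psi(u)}du\Big)^{-1}
\qquad\text{and}\qquad
\Big(\frac{Q_j}{\ell s^{1-j}}\Big)_{1\le j\le\theta}\xrightarrow{\ d\ }\big(\Phi_j(U)\big)_{1\le j\le\theta}.
\]
\end{theorem}

\begin{proof}
The sum over jobs in \eqref{eq:LW} equals $X_0(F)+O(Z)$, where $F$ is the average of $hm^2$ over the $\theta$ coordinates. Propositions~\ref{prop:mom} and~\ref{prop:ssc}(i), together with \eqref{eq:var}, show that $\Gamma W/n\to2m_e$ in $L^1$.

Let $f$ be smooth with $f'$, $f''$ and $f'''$ bounded. Then
\[
\cL f(V)=-\frac{f'(V)\,\cL W}{m_e\ell}+\frac{f''(V)\,\Gamma W}{2m_e^2\ell^2}+O(n/\ell^3).
\]
Take expectations and multiply by $m_e\ell^2/n$. The constant $m_e$ cancels, and we obtain
\begin{equation}\label{eq:BAR}
\E f''(V)-\E\Big[f'(V)\Big(a+\frac{I-\beta}{q_\theta}\Big)\Big]\longrightarrow0 .
\end{equation}

Let $\pi$ be a subsequential limit of the law of $V$. By Lemma~\ref{lem:comp}, it is carried by $[0,\infty)$. Choose $f$ with $f'(0)=0$ and $\mathbf 1_{[-\delta,\delta]}\le f''\le\mathbf 1_{[-2\delta,2\delta]}$, so that $|f'|\le2\delta$. By \eqref{eq:BAR} and Proposition~\ref{prop:mom}, $\limsup\PP(|V|\le\delta)\le C\delta$, with $C$ independent of $\delta$. Hence $\pi(\{0\})=0$.

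Next let $f'=\psi$ be any smooth function with compact support in $(0,\infty)$. The term of \eqref{eq:BAR} containing $\beta$ tends to zero, by Lemma~\ref{lem:comp} and (R1). By Proposition~\ref{prop:ssc}(iii) and uniform integrability, we may replace $I/q_\theta$ by $\Phi_\theta(V)$. Thus
\[
\int(\psi'-\Psi'\psi)\,d\pi=0 .
\]
This says that $e^\Psi\pi$ has zero distributional derivative on $(0,\infty)$. So $\pi$ is the law of $U$, and $V$ converges to $U$ in distribution. As $U>0$ almost surely, Proposition~\ref{prop:ssc}(iii) with $F=1$ gives the joint limit of the $Q_j$.

Finally, $\Phi_\theta(u)\ge cu$ for $u\ge1$, so $\Psi(u)\to\infty$. By \eqref{eq:flow} and uniform integrability,
\[
\ell B\longrightarrow a+\E\Phi_\theta(U)=\frac{\int_0^\infty\Psi'e^{-\Psi}}{\int_0^\infty e^{-\Psi}}=\frac1{\int_0^\infty e^{-\Psi}}.\qedhere
\]
\end{proof}

Proposition~\ref{prop:ex} gives two consequences.

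\begin{corollary}\label{cor:w}
Assume (G). Consider a weighted policy with $\lambda=n+(a+o(1))n^{1/(\theta+1)}$, and put $\kappa_j=w_1^j/(w_1\cdots w_j)$. Then
\[
n^{\theta/(\theta+1)}B\longrightarrow\Big(\int_0^\infty\exp\Big(-au-\frac{\kappa_\theta u^{\theta+1}}{\theta+1}\Big)du\Big)^{-1},
\qquad
\Big(\frac{Q_j}{n^{1-j/(\theta+1)}}\Big)_{1\le j\le\theta}\xrightarrow{\ d\ }(\kappa_jU^j)_{1\le j\le\theta},
\]
where $U$ has density proportional to the integrand.
\end{corollary}

For $w_j=j$ we have $\kappa_j=1/j!$, and insensitivity carries the result from exponential sizes to every law of mean one. This recovers \eqref{eq:JP} and \cite[Theorem 9]{JP}. Taking $j=\theta-k$ shows that the number of servers with $k$ jobs has order $n^{(k+1)/(\theta+1)}$, as predicted in \cite[Section 6]{JP}.

\begin{corollary}\label{cor:d}
Assume (G). Consider JSQ($d$) with $d$ satisfying \eqref{eq:range} and with $\lambda=n+(a+o(1))(n/d^{\theta-1})^{1/2}$. Then
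\[
\sqrt{nd^{\theta-1}}\;B\longrightarrow\Big(\int_0^\infty e^{-au-u^2/2}du\Big)^{-1},
\qquad
\Big(\frac{d^{\,j-1}Q_j}{\sqrt{nd^{\theta-1}}}\Big)_{1\le j\le\theta}\xrightarrow{\ d\ }(U,\dots,U),
\]
where $U$ is a normal variable of mean $-a$ and variance one, conditioned to be positive.
\end{corollary}

This is the classical square-root law for Erlang's formula \cite{Jag}, at the same load per server but with $nd^{\theta-1}$ servers in place of $n$.

\subsection{Blocking phases of JSQ($d$)}

At load one we can treat all sample sizes. The range \eqref{eq:range} turns out to be exactly the range in which the middle term below dominates the other two.

\begin{theorem}\label{thm:phases}
Fix $\theta\ge2$ and a job-size law of mean one satisfying (G), and let $\lambda=n$. For all large $n$, with constants depending only on $\theta$ and the job-size law:
\begin{itemize}
\item[(i)] every policy in the sense of Section~\ref{sec:model} has $B\ge c/n$;
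\item[(ii)] for every $2\le d\le\infty$, the policy JSQ($d$) has
\[
B\asymp\frac{\log d}{d^\theta}+\frac1{\sqrt{nd^{\theta-1}}}+\frac1n,
\]
where the first two terms are read as zero for $d=\infty$.
\end{itemize}
\end{theorem}

\begin{proof}
\emph{Part (i).} An accepted job increases $W$ by one. Use $e^x\ge1+x+x^2/2$ for these jumps and $e^x\ge1+x$ for departures. Since $\cL W\ge-\beta$,
\[
\cL e^{W/n}\ge e^{W/n}\Big(-\frac\beta n+\frac{n-\beta}{2n^2}\Big)\ge e^{W/n}\,\frac{1-3\beta}{2n}.
\]
The left side has mean zero and $0\le W\le Cn$. Hence $\E\beta\ge c$.

\emph{Upper bound in (ii).} For both bounds it suffices to argue along an arbitrary sequence $d=d_n$. We first fix some constants, which are valid for every scale $\ell\ge n^{3/5}$. By Lemma~\ref{lem:comp}, there is $c_1>0$ such that w.o.p.\ $V\ge1$ implies $R_1\ge c_1V\ell$. Choose $M\ge\max(1,\theta/c_1)$. Then choose $M'$ such that w.o.p.\ $V\le M+1$ implies $Z\le M'\ell$. By \eqref{eq:jsq1}, condition (R2) holds for every $s\le d$ with a constant depending only on $\theta$. Let $\varepsilon\le1$ be given by Lemma~\ref{lem:up} for $M'$.

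If $(\log d)/d>\varepsilon$, then $d$ is bounded and the upper bound follows from $B\le1$. Otherwise take
\[
s=\min(d,n^{1/(\theta-1)}),\qquad\ell=\min\Big(\varepsilon n,\ \sqrt{nd^{\theta-1}}+\frac{n\log d}d\Big).
\]
Then $\ell\ge cn^{\theta/(\theta+1)}\ge n^{3/5}$. Also $\ell\ge\varepsilon(ns^{\theta-1})^{1/2}$, so $q_{\theta-1}\ge\varepsilon\sqrt n\,s^{(3-\theta)/2}\ge\varepsilon n^{1/\theta}$. Lemma~\ref{lem:up} therefore gives
\[
\E[I;V\le M+1]\le C(1+\ell s^{1-\theta}).
\]
For finite $d$ we have $d\ell/n\ge\log d$, so w.o.p.\ $V\ge M$ implies $\beta\le nd^{-c_1V}$. Hence, w.o.p., $(V-M)^+\beta\le Cnd^{-\theta}$. For $d=\infty$ this product vanishes w.o.p. By \eqref{eq:flow} and \eqref{eq:drift},
\[
nB=\E I\le\E[I;V\le M+1]+\E[(V-M)^+I]\le C\big(1+\ell s^{1-\theta}+nd^{-\theta}+n/\ell\big).
\]
Now $\ell s^{1-\theta}\le1+\ell d^{1-\theta}$ and $n/\ell\le1/\varepsilon+(n/d^{\theta-1})^{1/2}$. Substituting the definition of $\ell$ gives the upper bound.

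\emph{Lower bound in (ii).} Call the three terms $b_1,b_2,b_3$, and suppose that $B=o(b_1+b_2+b_3)$ along some sequence. Passing to a subsequence, we are in one of three cases.

If $b_1+b_2=O(b_3)$, we contradict (i).

If $b_1+b_3=o(b_2)$, then $d^{\theta-1}=o(n)$ and $d^{\theta+1}/(n\log^2d)\to\infty$. These relations imply \eqref{eq:range}, and we contradict Corollary~\ref{cor:d}.

If $b_2+b_3=O(b_1)$, then $d^{\theta+1}=O(n\log^2d)$, so $d=o(n^{2/5})$ and $d^\theta=o(n)$. By \eqref{eq:jsq2}, Lemma~\ref{lem:low} applies with $s=d$ and $\ell=n^{3/5}$. Since $\E I=nB$, it gives
\[
\E Z\le M_0n^{3/5}+Cd^{\theta-1}(nB+1).
\]
Therefore $d\,\E Z/n\le Cd^\theta B+o(1)=o(\log d)$. By Jensen's inequality,
\[
B=\E(1-R_1/n)^d\ge(1-\E Z/n)^d\ge e^{-2d\,\E Z/n}=d^{-o(1)},
\]
which contradicts $B=o(b_1)$.
\end{proof}

\section{Engineering insights and future work}

The following conclusions concern large systems with a fixed buffer depth and a fixed job-size law satisfying (G).

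\subsubsection*{Performance planning}

In the critical window, first-order planning for a regular policy needs only the mean job size. For weighted policies the safety margin has order $\lambda^{1/(\theta+1)}$, as it does for the insensitive policy. For JSQ($d$) in the range \eqref{eq:range}, Corollary~\ref{cor:d} gives, for each fixed $x\in\R$, the staffing rule
\[
n=\lambda+x\sqrt{\lambda/d^{\theta-1}},\qquad B\sim\Big(\sqrt{\lambda d^{\theta-1}}\int_0^\infty e^{xu-u^2/2}du\Big)^{-1}.
\]
Both the margin and the blocking probability are of smaller order than in \eqref{eq:JP}.

\subsubsection*{The value of information at load one}

With equal weights, the dispatcher only needs to know which servers are full. By Corollary~\ref{cor:w}, its blocking probability is asymptotically $(\theta!)^{1/(\theta+1)}$ times that of the insensitive policy. This factor is about $1.26$ for $\theta=2$.

By Theorem~\ref{thm:phases}, JSQ($d$) improves on the insensitive policy by a diverging factor exactly when $d\gg n^{1/(\theta+1)}(\log n)^{1/\theta}$. It reaches the optimal order $1/n$ exactly when $d$ is at least of order $n^{1/(\theta-1)}$. In particular, JSQ with two slots per server eventually blocks less than the insensitive policy with any fixed number of slots.

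\subsubsection*{Future research directions}

Our results for sensitive policies do not cover heavy-tailed or deterministic job sizes, and the error terms are not uniform in the job-size law. The following questions remain.
\begin{itemize}
\item Does Theorem~\ref{thm:qed} hold for heavy tails? The comparison in Lemma~\ref{lem:comp} uses the lower bound on the hazard rate.
\item What are the exact constants in the two outer phases of Theorem~\ref{thm:phases}, where we obtain only the order?
\item How do the phases change with unequal server speeds, or when $\theta$ grows with $n$?
\end{itemize}

\appendix

\section{Free slots and workload}\label{app:rep}

The total transition rate is at most $Cn$. Hence, w.o.p., every subinterval of $[-1,T]$ of length $1/n$ contains at most $\log^2n$ transitions. Over such a subinterval, $\Delta$ and the $Y_j$ vary by $O(\log^2n)$. A bound on these variables that holds w.o.p.\ at each fixed time, uniformly in the time, therefore holds w.o.p.\ at all times up to this error. We call this the \emph{grid argument}.

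\subsection{Proof of Lemma~\ref{lem:rep}}

Fix $t$ and $k\in\{g,\bG\}$. For $r\le t$ define
\[
S(r)=\sum_{\text{jobs present at }r}\frac{K(u+(t-r)/\theta)}{\bG(u)} .
\]
If $k=g$, then $S(t)=\theta n-Z(t)$ and $\int_0^\infty K=1$. If $k=\bG$, then $S(t)=W(t)$ and $\int_0^\infty K=m_e$. By \eqref{eq:tail}, each summand is at most $Ce^{-c(t-r)}$. In particular, $S(r)\to0$ as $r\to-\infty$.

Between transitions, the derivative in $r$ of a summand $\sigma$ is
\[
vh(u)\,\sigma-(v-1/\theta)\,\frac{k(u+(t-r)/\theta)}{\bG(u)} .
\]
The departure of the job removes $\sigma$ at rate $vh(u)$, which cancels the first term in the drift. Accepted jobs add $K((t-r)/\theta)$ at rate $\lambda-\beta(r)$. Integrating over $[r_1,t]$ and letting $r_1\to-\infty$ gives
\[
S(t)=\theta\lambda\int_0^\infty K-A_k(t)-N_k(t),
\]
where $-N_k(t)$ is the limit of the martingale terms. These are the two identities claimed.

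Uniformly in $r_1$, the martingales have jumps at most $C$ and predictable quadratic variation at most $Cn\int_0^\infty e^{-2cr}dr\le Cn$. This gives $\E N_k(t)^2\le Cn$. A martingale $N$ started at zero, with jumps at most $b$ in absolute value and predictable quadratic variation at most $w$, satisfies
\[
\PP(|N|\ge x)\le2\exp\big(-x^2/(2w+2bx)\big);
\]
see \cite[Lemma 2.1]{vdG}. Taking $x=\omega$ completes the proof.\qed

\subsection{Proof of Lemma~\ref{lem:comp}}

Comparing the integrands by means of \eqref{eq:tail} gives, for $\tau\ge0$,
\begin{equation}\label{eq:AA}
A_g(t)\le HA_{\bG}(t),\qquad A_{\bG}(t)\le e^{H\tau}A_{\bG}(t+\tau).
\end{equation}
For the second inequality, we discard the part $r<\tau$ of the integral defining $A_{\bG}(t+\tau)$.

We now prove a converse to the first inequality. Choose $r_0\in(0,1]$ with $r_0He^{Hr_0}\le1/2$, and split $A_{\bG}(t)$ into three parts.
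\begin{itemize}
\item The part containing $\beta$ is at most $CA_g(t)$, because $m$ is bounded.
\item The part containing $\eta$ with $r\ge r_0$ is at most $CA_g(t)$, because $\bG\le Cg$ on $[r_0/\theta,\infty)$.
\item The part containing $\eta$ with $r<r_0$ is at most $\int_0^{r_0}Z(t-r)\,dr$.
\end{itemize}
By Lemma~\ref{lem:rep}, \eqref{eq:AA} and the grid argument, w.o.p.
\[
Z(t-r)\le He^{Hr_0}A_{\bG}(t)+C\omega\qquad\text{for all }r\in[0,r_0].
\]
The third part is therefore at most $A_{\bG}(t)/2+C\omega$. It follows that, w.o.p.,
\begin{equation}\label{eq:AA2}
A_{\bG}(t)\le C(A_g(t)+\omega).
\end{equation}
For fixed $t\le t'$, the assertions follow from \eqref{eq:AA}, \eqref{eq:AA2}, the nonnegativity of $A_{\bG}$ and Lemma~\ref{lem:rep}. The grid argument makes them simultaneous.\qed

\section{Bounds on the occupation numbers}\label{app:bounds}

\subsection{Proof of Lemma~\ref{lem:up}}

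By stationarity it is enough to prove the bound at time $\theta$. By Lemma~\ref{lem:comp}, there is $M'$ such that, w.o.p., $Z(\theta)\le M\ell$ implies the event
\[
\cE=\{Z(t)\le M'\ell\text{ for all }t\in[0,\theta]\}.
\]
For $j<\theta$, let $(P_j)$ be the statement that, w.o.p., $\cE$ implies $Y_j\le C_jq_j$ throughout $[j-1,\theta]$. The statement $(P_1)$ holds with $C_1=M'$.

Let $2\le j\le\theta$ and assume $(P_{j-1})$. Put $b=C_{j-1}q_{j-1}$ and $t_0=j-2$. Let $\tau$ be the first time $t\ge t_0$ at which $Z>M'\ell$ or $Y_{j-1}>b$. W.o.p., $\cE$ implies $\tau>\theta$.

The variable $Y_j$ increases by one when a job leaves a server with at least $j-1$ free slots. Before $\tau$, this happens at rate at most $Hb$. By (R2), it decreases by one at rate at least $c_0\min(n,sY_j)$, where $c_0$ is the constant associated with $M'$. Thus, before $\tau$,
\[
\cL e^{Y_j}\le e^{Y_j}\big(2Hb-\tfrac12c_0\min(n,sY_j)\big).
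\]
Since $b\le C_{j-1}\varepsilon n$, we can choose $\varepsilon$ so small that $c_0n\ge(4H+2)b$. Put $y=(4H+2)b/(c_0s)$, which is a constant multiple of $q_j$. Considering $Y_j\ge y$ and $Y_j<y$ separately gives
\[
\cL e^{Y_j}\le-be^{Y_j}+(2H+1)be^y .
\]
On $\{\tau>t_0\}$ we have $Y_j(t_0)\le Y_{j-1}(t_0)\le b$. Apply Dynkin's formula to $e^{b(t-t_0)+Y_j(t)}$, stopped at $\tau$. For $t\ge t_0+1$ it yields
\[
\E[e^{Y_j(t)};\tau>t]\le e^{b-b(t-t_0)}+(2H+1)e^y\le(2H+2)e^y .
\]
Hence
\[
\PP(Y_j(t)>y+x,\ \tau>t)\le(2H+2)e^{-x}\qquad\text{for }t\ge j-1 .
\]
At $t=\theta$ this is the bound claimed for $Y_j$. If $j<\theta$, then $q_j\ge\log^2n$, so taking $x=q_j$ and using the grid argument proves $(P_j)$. None of the constants $C_j$ depends on $\varepsilon$. The moment bound follows by integrating the tail over $0\le x\le\theta n$.\qed

\subsection{Proof of Lemma~\ref{lem:low}}

Call a server \emph{mature} if all its jobs have age at least $1/(4\theta)$; idle servers are mature. Let $Q_j^*$ be the number of mature servers with $j$ free slots, and put $h_0=\inf_{u\ge1/(4\theta)}h(u)>0$. A server that has received no job during the last $1/4$ unit of time is mature. W.o.p., every subinterval of $[-1,1]$ of length $1/4$ contains at most $n/2$ arrivals. In that case $\sum_{j=0}^\theta Q_j^*\ge n/2$ throughout $[0,1]$.

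Let $\cE$ be the event on which this inequality and the conclusions of Lemma~\ref{lem:comp} hold. By Markov's inequality, w.o.p.\ $\PP(\cE^c\mid\cF_0)\le n^{-3}$. We condition on a past for which this bound holds and $Z(0)\ge M_0\ell$. If $M_0$ is large enough, then on $\cE$ we have $Z(t)\ge cZ(0)\ge\ell$ throughout $[0,T]$. By (R3), it follows that $\alpha_j+H\le\gamma_j$ there, where
\[
\gamma_1=Cn/Z(0),\qquad\gamma_j=Cs\quad(j\ge2).
\]
We take $C$ large enough that every $\gamma_j$ is at least one.

For $j\ge1$, departures from mature servers increase $Q_j^*$ at rate at least $h_0Q_{j-1}^*$. Arrivals and departures decrease it at rate at most $(\alpha_j+H)Q_j^*$, which is always at most $Cn$. All its other changes are increases. Put $y_j(t)=\E[Q_j^*(t)\mid\cF_0]$. Integration by parts applied to $e^{\gamma_jt}Q_j^*(t)$ gives, for $t\le T$,
\[
y_j(t)\ge h_0\int_0^te^{-\gamma_j(t-r)}y_{j-1}(r)\,dr-Cn^{-2}.
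\]
Since $\int_0^1e^{-\gamma_jr}dr\ge1/(2\gamma_j)$, it follows that
\begin{equation}\label{eq:chain}
\int_0^{p+1}y_j\ge\frac{h_0}{2\gamma_j}\int_0^py_{j-1}-Cn^{-2},\qquad1\le p\le\theta .
\end{equation}
We have $\sum_jy_j\ge n/3$ on $[0,1]$. So some $i\in\{0,\dots,\theta\}$ satisfies $\int_0^1y_i\ge n/(3\theta+3)$. Apply \eqref{eq:chain} successively for $j=i+1,\dots,\theta$. As all the $\gamma_j$ are at least one,
\[
\int_0^Ty_\theta\ge\frac{cn}{\gamma_1\cdots\gamma_\theta}-Cn^{-2}\ge c\,s^{1-\theta}Z(0)-\frac1n .
\]
Since $Q_\theta^*=I$, this is the assertion.\qed

\end{document}
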